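\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ds}{\,\frac{\mathrm{d}s}{s}}
\newcommand{\dys}{\,\frac{\mathrm{d}y\,\mathrm{d}s}{s^{d+1}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Local smoothness detection in noise]{Near-optimal local smoothness
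detection for Gaussian signals from noisy samples at arbitrary sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how accurately the local H\"older
exponent of a multifractional Gaussian signal can be recovered from $N$ noisy
samples at arbitrary sites in the $d$-dimensional unit cube. The signal is
locally isotropic, and its exponent ranges in any fixed compact subinterval of
$(0,\infty)$. Exponent and amplitude are H\"older continuous of order
$\beta\leq1$ at the point of interest. The noise is white and Gaussian, of level
at least a fixed negative power of $N$. The optimal accuracy is
$\inf_r\max\{r^\beta,n(r)^{-1/2}\}$, where $n(r)$ counts, on the most favorable
level of the $2^d$-tree, the clusters within distance $r$ whose samplet decay
bound reaches the noise level. The lower bound holds for each set of sites
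separately. The upper bound is attained at near linear cost by comparing pairs
of orthonormal samplet coefficients, without knowing the noise level, the
amplitude or $\beta$. As applications, we obtain the rates for point clouds of
fractional dimension, for optimally placed sites and, if $d\leq4$, for the
smoothness of a Mat\'ern field with unknown nugget at arbitrary sites.
\end{abstract}
\maketitle

\section{Introduction}
The local H\"older exponent describes how rough a signal is near a given point.
On regular grids, it is classically read off from the decay of wavelet
coefficients, see \cite{Jaf}. Avesani, Giacchi and Multerer \cite{AGM} carried
this idea over to scattered data by means of \emph{samplets} \cite{HM}, which
are orthonormal discrete signed measures with vanishing moments. They showed
that regularity $\alpha$ at a point forces the coefficients on a cluster $\tau$
around this point to be of size at most
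\begin{equation}\label{eq:AGM}
\diam(\tau)^\alpha\sqrt{\#\tau},
\end{equation}
up to a constant, and they compute smoothness charts by fitting slopes along the
branches of the cluster tree. The fit presupposes a balanced tree. Moreover,
noise flattens the slopes, which they counter by an empirical threshold. This
leaves open the basic question about such charts: given the sites and the noise,
where and how accurately can the exponent be detected at all?

Finitely many samples always have a smooth interpolant, so the question needs a
signal model. The standard one is a multifractional Gaussian field, see
\cite{BJR}. For exact samples on a grid, the estimation of a varying exponent is
well understood, see \cite{BS,SH,MW}. For noisy equispaced samples of fractional
Brownian motion, where the exponent is constant, the optimal rate
$N^{-1/(4\alpha+2)}$ is due to Gloter and Hoffmann \cite{GH} and, in the rough
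case, to Szymanski \cite{Szy}. For irregular sites, constant exponents have been
estimated along curves, on deformed lattices and for stratified or random
designs \cite{Loh,LSW}, also in the presence of noise \cite{LS}. Consistency of
the maximum likelihood estimator for exact samples at quasi-uniform sites is
shown in \cite{KKM}, where the dependence of this literature on uniformity
assumptions is pointed out.

In this work, we answer the question up to logarithmic factors for every finite
set of sites, in every dimension and for exponents of any size. The sites may
cluster on many scales or lie on curves, surfaces and fractals. We consider
locally isotropic Gaussian signals whose exponent and amplitude are
$\beta$-H\"older at a point $x_0$, with $\beta\leq1$, and white Gaussian noise
of level $\varepsilon\geq N^{-A}$ for a fixed $A$. It turns out that
\eqref{eq:AGM} governs the problem. Call a cluster \emph{resolved} if
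\eqref{eq:AGM}, evaluated with the side length of its box, is at least
$\varepsilon$. Let $n(r)$ be one plus the largest number of resolved clusters on
a common level within distance $r$ of $x_0$, and put
\[
\delta=\inf_{r>0}\max\big\{r^\beta,n(r)^{-1/2}\big\}.
\]
We construct an estimator of near linear cost whose error is of order at most
$\delta\log N$, and we prove that no estimator improves on
$\delta(\log N)^{-3/2}$ for the same sites. The estimator is given neither
$\varepsilon$, nor $\beta$, nor the amplitude. We are not aware of an earlier
determination of this rate even for equispaced sites.

The main new tool is a \emph{balanced pair}. It consists of two orthonormal
samplets which respond to different scales, but whose coefficients have the same
variance if a trial exponent is correct. White noise affects both equally, and
so does the amplitude. Hence, the larger of the two coefficients indicates on
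which side of the trial value the true exponent lies. We show that a bounded
number of clusters in any position carries such a pair, and that the pairs can
be arranged to be only weakly dependent. Several other ingredients are known.
Averaging up to the scale where signal and noise are comparable is the principle
behind \cite{GH,Szy}, differences with vanishing moments at irregular sites are
used in \cite{Loh,LSW}, and bounded amplitude-free statistics in \cite{BS}. We
select the neighborhood by Lepski's method \cite{Lep,GN} and obtain
concentration from an inequality in \cite{CDP}.

The article is organized as follows. Section~\ref{sec:prelim} introduces the
model, the resolved clusters and some energy estimates. In
Section~\ref{sec:main}, we state the main result and prove the lower bound. The
algorithm is developed and analyzed in Section~\ref{sec:algo}.
Section~\ref{sec:appl} contains applications, and we conclude in
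Section~\ref{sec:concl}.

Throughout, $N\geq3$ and $\Lambda=\log N$. The notation $\lesssim$, $\gtrsim$,
$\sim$ and the letters $c,C$ refer to positive constants that may depend on the
fixed quantities $d,a_0,a_1,A,\beta,L,\phi$ introduced below. They never depend
on the sites, on $N$, on $\varepsilon$ or on $x_0$.

\section{Preliminaries and notation}\label{sec:prelim}
We first describe the signals, then define the geometric quantity that measures
the attainable accuracy, and finally collect estimates for discrete signed
measures.

\subsection{Pointwise smoothness and the signal model}
Following \cite{Jaf}, we write $f\in C^a(x_0)$ if
$f(x)-P(x)=O(|x-x_0|^a)$ near $x_0$ for a polynomial $P$ of degree at most
$\lfloor a\rfloor$. The supremum of these $a$ is the local H\"older exponent.
The closed Euclidean ball of radius $r$ around $x$ is denoted by $B_r(x)$.

We fix an interval $I=[a_0,a_1]$ with $0<a_0<a_1$, numbers $0<\beta\leq1$ and
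$A,L\geq1$, and the degree $q=\lceil a_1+d/2\rceil$. Let $\phi$ be a smooth,
real and radial function with support in $B_1(0)$ and $\int\phi\neq0$. Put
$\phi_{y,s}=\phi\big((\cdot-y)/s\big)$. Let $W$ be Gaussian white noise on
$\R^d\times(0,1)$ with control measure $s^{-d-1}\dd y\dd s$. For a measurable
\emph{exponent} $\alpha\colon\R^d\to I$ and a measurable \emph{amplitude}
$\omega\colon\R^d\to[1/L,L]$, the signal is
\begin{equation}\label{eq:model}
f(x)=\int\omega(y)\,s^{\alpha(y)}\phi_{y,s}(x)\,W(\mathrm{d}y,\mathrm{d}s).
\end{equation}
This is a continuous counterpart of the random wavelet expansions in \cite{BJR}.
For constant $\alpha$ and $\omega$, it behaves locally like a fractional
Brownian field of order $\alpha$. We write $(\alpha,\omega)\in\F(x_0)$ if
\begin{equation}\label{eq:class}
|\alpha(y)-\alpha(x_0)|+|\omega(y)-\omega(x_0)|\leq L|y-x_0|^\beta
\quad\text{for all }y\in\R^d.
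\end{equation}
Thus, both functions may be discontinuous away from $x_0$.

\begin{lemma}
The field $f$ has a continuous version. If $(\alpha,\omega)\in\F(x_0)$, its
local H\"older exponent at $x_0$ is almost surely $\alpha(x_0)$.
\end{lemma}
\begin{proof}
Let $f_j$ be the smooth field which collects the scales
$2^{-j-1}\leq s<2^{-j}$. If $\alpha\geq a'$ in a neighborhood of a ball $B$,
then $\Var\partial^\nu f_j=O(2^{2j(|\nu|-a')})$ near $B$. Gaussian moment bounds
and the embedding $W^{1,p}\subset L^\infty$ on cubes of side $2^{-j}$ give
$\E\|\partial^\nu f_j\|_{L^\infty(B)}=O(2^{j(|\nu|-a'+d/p)})$ for all $p>d$.
Hence, $\sum_jf_j$ converges almost surely in every H\"older space on $B$ of
order less than $a'$. This proves continuity and shows that the exponent is at
least $\alpha(x_0)$.

Now let $\alpha(x_0)<a'<a<q+1$, and let $\Delta_j$ be a forward difference of
$f$ of order $q+1$ at $x_0$ with step length $2^{-j}$. The region
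$2^{-j-2}\leq s<2^{-j-1}$, $|y-x_0|\leq s$ affects only the node $x_0$ and
yields $\Var\Delta_j\gtrsim2^{-2ja'}$ for large $j$. Therefore,
$\Prob(|\Delta_j|\leq j2^{-ja})\to0$. Since $f\in C^a(x_0)$ implies
$\Delta_j=O(2^{-ja})$, this event has probability zero.
\end{proof}

The data sites form an arbitrary set
$X=\{x_1,\ldots,x_N\}\subset\Omega=[0,1)^d$. We observe
\begin{equation}\label{eq:data}
Y_i=f(x_i)+\varepsilon Z_i,\quad i=1,\ldots,N,\qquad\varepsilon\geq N^{-A},
\end{equation}
where the $Z_i$ are standard Gaussian and independent of each other and of $f$.

\subsection{Resolved clusters}
The clusters of the $2^d$-tree are the sets $X\cap R$, where $R\subset\Omega$ is
a half-open dyadic cube. A cube on level $j$ has side length $\ell(R)=2^{-j}$.
We do not require the tree to be balanced.

\begin{definition}
For $a\in I$, a dyadic cube $R$ is \emph{$a$-resolved} if
\[
\theta_a(R):=\varepsilon^{-2}\ell(R)^{2a}\,\#(X\cap R)\geq1.
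\]
The \emph{effective sample size} and the \emph{accuracy} at $x_0\in\Omega$ are
\begin{align*}
n_a(x_0,r)&=1+\max_{j\geq0}\#\{R\subset B_r(x_0):R\text{ is an $a$-resolved
cube on level }j\},\\
\delta_a(x_0)&=\inf_{r>0}\max\big\{r^\beta,n_a(x_0,r)^{-1/2}\big\}.
\end{align*}
\end{definition}

The accuracy is nondecreasing in $a$ and satisfies
$(N+1)^{-1/2}\leq\delta_a(x_0)\leq1$. The level of a resolved cube is at most
\[
J=\big\lceil(2A+1)\log_2N/(2a_0)\big\rceil\sim\Lambda.
\]

\subsection{Energy of discrete signed measures}
For $\mu=\sum_iw_i\delta_{x_i}$, we write $(\mu,g)=\sum_iw_ig(x_i)$,
$(\mu,Y)=\sum_iw_iY_i$ and $\|\mu\|_1=\sum_i|w_i|$. Orthonormality refers to the
Euclidean inner product of the coefficient vectors. We say that $\mu$ has
\emph{vanishing moments} if it annihilates the space $\mathcal P_q$ of
polynomials of degree at most $q$. We set
\[
e_\mu(s)=s^{-d}\int_{\R^d}(\mu,\phi_{y,s})^2\dd y,\qquad
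V_a(\mu)=\int_0^\infty s^{2a}e_\mu(s)\ds.
\]
By Plancherel's theorem, there holds
\begin{equation}\label{eq:planch}
e_\mu(s)=(2\pi)^{-d}s^d\int_{\R^d}|\hat\mu(\xi)|^2|\hat\phi(s\xi)|^2\dd\xi.
\end{equation}

\begin{lemma}\label{lem:energy}
The following statements hold uniformly for $a\in I$.
\begin{enumerate}[(i)]
\item We have $e_\mu(s)\lesssim\|\mu\|_1^2$ for all $s>0$.
\item If $\chi$ is supported in a ball of radius $2\rho$ and
$|\partial^\nu\chi|\leq\rho^{-|\nu|}$ for $|\nu|\leq q+1$, then
\[
\rho^{2a}(\mu,\chi)^2\lesssim\int_0^\rho s^{2a}e_\mu(s)\ds.
\]
\item If $\mu$ has vanishing moments and its support has diameter at most $D$,
then $V_a(\mu)\lesssim\|\mu\|_1^2D^{2a}$ and
$s^{2a}e_\mu(s)\lesssim(D/s)^{d+2}V_a(\mu)$ for $s\geq D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is the triangle inequality in $L^2$. For (ii), we may assume $\rho=1$
by scaling. Since $\hat\phi(0)\neq0$, we have
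$\int_0^1s^{2a+d-1}|\hat\phi(s\xi)|^2\dd s\gtrsim(1+|\xi|)^{-2a-d}$. By
\eqref{eq:planch}, the right-hand side of (ii) therefore dominates
$\|\mu\|^2_{H^{-a-d/2}}$, while $\|\chi\|_{H^{a+d/2}}\lesssim1$.

For (iii), let $z$ be a point in the support, $P$ the Taylor polynomial of
$\phi_{y,s}$ of degree $q$ at $z$, and $\psi$ a standard cutoff which equals one
on $B_D(z)$ and vanishes outside $B_{2D}(z)$. Then $\chi=\psi(\phi_{y,s}-P)$
satisfies $(\mu,\chi)=(\mu,\phi_{y,s})$ and
$|\partial^\nu\chi|\lesssim(D/s)^{q+1}D^{-|\nu|}$ for $|\nu|\leq q+1$. For
$s\geq D$, the points $y$ with $(\mu,\phi_{y,s})\neq0$ occupy a volume
$\lesssim s^d$. Thus, (ii) gives
\[
s^{2a}e_\mu(s)\lesssim(D/s)^{2q+2-2a}\int_0^Dt^{2a}e_\mu(t)\,\frac{\mathrm{d}t}{t}.
\]
As $2q+2-2a\geq d+2$, this is the second claim. Integrating it over $s\geq D$
and using (i), we obtain the first.
\end{proof}

The energy can be computed without knowing $\phi$. If $\mu$ has vanishing
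moments and $a\in I\setminus\Z$, then
\begin{equation}\label{eq:riesz}
V_a(\mu)=c_\phi(a)\sum_{i,i'}w_iw_{i'}|x_i-x_{i'}|^{2a},\qquad
|c_\phi(a)|\lesssim\frac1{\dist(a,\Z)}.
\end{equation}
Indeed, $e_\mu(s)=\sum_{i,i'}w_iw_{i'}\Phi(|x_i-x_{i'}|/s)$, where the radial
profile $\Phi$ of $\phi*\phi$ is smooth, even and compactly supported. By the
vanishing moments, we may subtract from $\Phi$ its Taylor polynomial $P$ of
degree $2\lfloor a\rfloor$ at zero. Termwise integration gives \eqref{eq:riesz}
with $c_\phi(a)=\int_0^\infty t^{-2a-1}(\Phi-P)(t)\dd t$. By continuity, the
ratio of two such energies is independent of $\phi$ for all $a\in I$.

\section{The accuracy of local smoothness detection}\label{sec:main}
Our main result identifies $\delta_a(x_0)$ as the attainable accuracy.

\begin{theorem}\label{thm:main}
Let $X\subset\Omega$ be any set of $N$ sites, let $x_0\in\Omega$, and let the
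data be given by \eqref{eq:model} and \eqref{eq:data}.
\begin{enumerate}[(i)]
\item The estimator $\hat\alpha$ of Algorithm~\ref{alg:chart} uses only the
sites, the data and $d,a_0,a_1,A$. For every $(\alpha,\omega)\in\F(x_0)$, it
satisfies
\[
\Prob\big(|\hat\alpha(x_0)-\alpha(x_0)|>C\Lambda\,\delta_{\alpha(x_0)}(x_0)\big)
\leq Ce^{-c\Lambda^2}.
\]
It requires $O(N\Lambda^C)$ operations once, and then $O(\Lambda^C)$ operations
per point $x_0$, where operations on real numbers, including powers and
rounding, have unit cost.
\item Let $a\in(a_0,a_1]$. There are two members of $\F(x_0)$ with
$\omega\equiv1$ and $\alpha(x_0)\leq a$ such that every estimator $\tilde\alpha$,
even if it knows $\varepsilon$ and $\phi$, satisfies for one of them
\[
\Prob\big(|\tilde\alpha-\alpha(x_0)|\geq c_a\Lambda^{-3/2}\delta_a(x_0)\big)
\geq\tfrac13.
\]
The constant $c_a>0$ depends additionally on $a-a_0$.
\end{enumerate}
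In particular, for $a\in(a_0,a_1]$, there holds
\begin{equation}\label{eq:minimax}
\frac{c_a}{3}\Lambda^{-3/2}\delta_a(x_0)\leq
\inf_{\tilde\alpha}\sup_{\substack{(\alpha,\omega)\in\F(x_0)\\ \alpha(x_0)\leq a}}
\E|\tilde\alpha-\alpha(x_0)|\leq C\Lambda\,\delta_a(x_0).
\end{equation}
\end{theorem}

The bounds \eqref{eq:minimax} follow from (i) and (ii), since $\hat\alpha$ takes
values in $I$ and $e^{-c\Lambda^2}\lesssim\delta_a(x_0)$. By a union bound, (i)
also holds simultaneously at all sites where \eqref{eq:class} is valid, so that
it controls an entire smoothness chart. We prove (ii) here by the two-point
method, cf.\ \cite{Tsy}, and (i) in Section~\ref{sec:algo}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Write $\delta=\delta_a(x_0)$ and define $r$ by
$\big((2+\sqrt d)r\big)^\beta=\delta/2$. By the definition of $\delta$,
\[
n:=n_a\big(x_0,(2+\sqrt d)r\big)\leq\delta^{-2}.
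\]
Let $h=2c_a\Lambda^{-3/2}\delta$ and $\chi(y)=\max\{0,1-|y-x_0|/r\}$. For small
$c_a$, we have $h\leq\min\{r^\beta,a-a_0,1/\Lambda\}$. Hence, the exponents $a$
and $a-h\chi$, with $\omega\equiv1$, belong to $\F(x_0)$. Let $\mathbf C_0$ and
$\mathbf C_1$ be the corresponding covariance matrices of the data. With
$\mathbf v_{y,s}=[\phi_{y,s}(x_i)]_i$, we have
\[
\mathbf C_1-\mathbf C_0=\int_0^1\int_{B_r(x_0)}s^{2a}\big(s^{-2h\chi(y)}-1\big)
\mathbf v_{y,s}\mathbf v_{y,s}^\top\dys.
\]
We estimate the norm and the trace of the positive semidefinite matrix
$\mathbf B=\mathbf C_0^{-1/2}(\mathbf C_1-\mathbf C_0)\mathbf C_0^{-1/2}$.

Let $s_*=N^{-C}$ with $C$ large. Since
$\mathbf C_0\succeq\varepsilon^2\mathbf I$, the scales $s<s_*$ contribute to
$\tr\mathbf B$ at most a constant times
$hN\varepsilon^{-2}\int_0^{s_*}s^{2a_0-1}\log(1/s)\dd s\lesssim h$. For
$s\geq s_*$, we have $s^{-2h\chi}-1\lesssim h\Lambda$. It follows that
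\begin{equation}\label{eq:B}
\|\mathbf B\|_2\lesssim h\Lambda,\qquad
\tr\mathbf B\lesssim h+h\Lambda\int_{s_*}^1\int_{B_r(x_0)}
s^{2a}\mathbf v_{y,s}^\top\mathbf C_0^{-1}\mathbf v_{y,s}\dys.
\end{equation}
The integrand equals $s^{2a}\sup_\mu(\mu,\phi_{y,s})^2/\Var(\mu,Y)$, with the
variance taken for the exponent $a$. Bounding this variance from below by its
signal part and Lemma~\ref{lem:energy}~(ii), or by its noise part, we find
\[
s^{2a}\mathbf v_{y,s}^\top\mathbf C_0^{-1}\mathbf v_{y,s}\lesssim
\min\big\{1,\varepsilon^{-2}s^{2a}\#\big(X\cap B_s(y)\big)\big\}.
\]
Let $\mathcal R$ be the family of dyadic cubes $R$ with $\ell(R)\geq s_*$ which
meet $B_{r+\ell(R)}(x_0)$. It is closed under taking parents. For
$2^{-j-1}\leq s<2^{-j}$, we cover $X\cap B_s(y)$ by cubes on level $j$. This
bounds the integral in \eqref{eq:B} by a constant times
$\sum_{R\in\mathcal R}\min\{1,\theta_a(R)\}$.

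On a level with $2^{-j}>r$, the family $\mathcal R$ has $O(1)$ members. On any
other level, its members lie in $B_{(2+\sqrt d)r}(x_0)$, so that fewer than $n$
of them are resolved. Hence, $\mathcal R$ contains $O(\Lambda n)$ resolved
cubes. A maximal unresolved member $R$ is the root or a child of a resolved
member, so there are $O(\Lambda n)$ of these as well. The sum of $\theta_a$ over
such an $R$ and all its descendants is
$\theta_a(R)\sum_{i\geq0}2^{-2ai}\lesssim1$. Altogether,
$\tr\mathbf B\lesssim h\Lambda^2n$.

The Kullback--Leibler divergence of the two laws is therefore
\[
\tfrac12\tr\big(\mathbf B-\log(\mathbf I+\mathbf B)\big)
\leq\tfrac14\|\mathbf B\|_2\tr\mathbf B\lesssim h^2\Lambda^3n\leq4c_a^2.
\]
For small $c_a$, Pinsker's inequality bounds their total variation distance by
$1/3$. The two exponents differ by $h$ at $x_0$. Thus, the two probabilities of
an error of at least $h/2$ sum to at least $2/3$.
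\end{proof}

\section{Samplets for smoothness detection in noise}\label{sec:algo}
In this section, we construct the balanced pairs, study the covariance of their
coefficients, and turn them into an algorithm.

\subsection{Construction of balanced pairs}
Let $p_0=\lceil8\sqrt d\rceil$ and $M=\dim\mathcal P_q+1$. A \emph{system}
consists of a level $0\leq j\leq J$, a power of two $1\leq k\leq N$, and a
residue class of $\Z^d$ modulo $p_0$. There are $O(\Lambda^2)$ systems. The
\emph{cells} of a system are the cubes $2^{-j}(z+\Omega)$, with $z$ in the
residue class, which contain at least $k$ sites. In each cell $R$, we select $k$
sites and let $\varphi_R$ be $k^{-1/2}$ times the sum of their Dirac measures.
These scaling distributions are orthonormal.

For a set $S$ of at least two cells, let $\rho(S)\geq8\sqrt d\,2^{-j}$ be the
smallest distance of two midpoints and $D(S)$ the diameter of the union. Each
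cell can be isolated from the others by a bump function of radius $\rho(S)/2$.
For $\mu=\sum_{R\in S}w_R\varphi_R$, Lemma~\ref{lem:energy}~(ii) thus yields
\begin{equation}\label{eq:bump}
k\,\rho(S)^{2a}\max_Rw_R^2\lesssim\int_0^{\rho(S)}s^{2a}e_\mu(s)\ds.
\end{equation}

\begin{lemma}\label{lem:triple}
For $0<\eta<1/e$, there is an integer $K=K(d,M,\eta)$ such that any $K$ cells of
a system contain disjoint sets $S_1,S_2,S_3$ of $M$ cells each with
$D(S_2)\leq\eta\rho(S_1)$ and $D(S_3)\leq\eta\rho(S_2)$.
\end{lemma}
\begin{proof}
Choose $M$ midpoints successively, each as far as possible from the previous
ones. They define $S_1$, and every midpoint lies within distance $\rho(S_1)$ of
one of them. Hence, the remaining midpoints are covered by $M(C/\eta)^d$ sets of
diameter $\eta\rho(S_1)/2$. For large $K$, one of these contains any prescribed
number $K'\geq2$ of midpoints. The union of their cells has diameter at most
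$\eta\rho(S_1)$. We repeat the argument within these $K'$ cells to obtain $S_2$
and $S_3$.
\end{proof}

The value of $\eta$ is fixed in Lemma~\ref{lem:cross}. We collect the cells into
\emph{groups} by visiting the dyadic cubes from level $j$ up to the root.
Whenever a cube contains at least $K$ unassigned cells, all of these form a new
group $G$, and we denote the cube by $Q_G$. Distinct groups have distinct cubes,
and a group has fewer than $2^dK$ cells. Consequently, if a dyadic cube $Q$
contains $n$ cells, then
\begin{equation}\label{eq:count}
\#\{G:Q_G\subset Q\}\geq\frac{n-K}{2^dK}.
\end{equation}

In each group, we take $S_1,S_2,S_3$ from Lemma~\ref{lem:triple} and write
$\rho_i=\rho(S_i)$, $D_i=D(S_i)$. Since $M>\dim\mathcal P_q$, there is a samplet
$\sigma_i=\sum_{R\in S_i}w_R\varphi_R$ with vanishing moments and
$\sum_Rw_R^2=1$. No unisolvence is needed for this. By \eqref{eq:bump} and
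Lemma~\ref{lem:energy}, we have for $a\in I$ that
\begin{equation}\label{eq:sigma}
e_{\sigma_i}\lesssim k,\qquad
k\rho_i^{2a}\lesssim\int_0^{\rho_i}s^{2a}e_{\sigma_i}(s)\ds
\leq V_a(\sigma_i)\lesssim kD_i^{2a}.
\end{equation}
For $t\geq0$, we consider the orthonormal pair
\[
\sigma^+=\sigma_2,\qquad\sigma^-=\frac{\sigma_1+t\sigma_3}{\sqrt{1+t^2}},
\qquad\text{and put}\qquad g(u)=\log\frac{V_u(\sigma^-)}{V_u(\sigma^+)}.
\]
The finest samplet $\sigma_3$ serves to dilute the signal in $\sigma_1$ without
changing the noise variance. The next lemma shows that $\sigma^-$ nevertheless
responds to coarser scales than $\sigma^+$, whatever the geometry.

\begin{lemma}\label{lem:cross}
There is $\eta=\eta(d,a_0,a_1)>0$ such that, for all $u\in I$ and $t\geq0$, we
have $V_u(\sigma_i)\geq12V_u(\sigma_{i+1})$ for $i=1,2$, and
\[
g(u)\geq-1\quad\Longrightarrow\quad g'(u)\geq1.
\]
\end{lemma}
\begin{proof}
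The claims concern ratios of energies, so that $\eta$ does not depend on $\phi$.
All constants in this proof are independent of $\eta$ and $t$. Abbreviate
$V=V_u$ and $v_i=V(\sigma_i)$. By \eqref{eq:sigma},
$v_{i+1}\lesssim\eta^{2a_0}v_i$, which gives the first claim.

Assume $g(u)\geq-1$ and let $\tilde\sigma=\sigma_1+t\sigma_3$. Then
$t^2v_2\leq3V(\tilde\sigma)\leq6v_1+6t^2v_3$, and hence
\begin{equation}\label{eq:t}
t^2v_2\leq12v_1.
\end{equation}
In particular, $t^2v_3\lesssim\eta^{2a_0}v_1$, so that
$V(\tilde\sigma)\geq v_1/2$ for small $\eta$. We introduce the mean logarithmic
scale and a nonnegative quadratic form by
\[
\lambda(\mu)=\frac1{V(\mu)}\int_0^\infty\log(s)\,s^{2u}e_\mu(s)\ds,\qquad
H(\mu)=\int_0^{\rho_1}\log\Big(\frac{\rho_1}s\Big)s^{2u}e_\mu(s)\ds.
\]
Then $g'(u)=2\big(\lambda(\tilde\sigma)-\lambda(\sigma_2)\big)$ and
$\lambda(\mu)\geq\log\rho_1-H(\mu)/V(\mu)$. From \eqref{eq:sigma}, we infer
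\[
H(\sigma_1)\lesssim v_1,\qquad
H(\sigma_2)\gtrsim k\rho_2^{2u}\log\frac{\rho_1}{\rho_2},\qquad
H(\sigma_3)\lesssim kD_3^{2u}\log\frac{\rho_1}{D_3},
\]
where we split the last integral at $s=D_3$. Since $\log(\rho_1/\rho_2)\geq1$
and $D_3\leq\eta\rho_2$, this gives
\[
H(\sigma_3)\lesssim\Big(\frac{D_3}{\rho_2}\Big)^{2u}
\Big(1+\log\frac{\rho_2}{D_3}\Big)H(\sigma_2)\lesssim\eta^{a_0}H(\sigma_2).
\]
Put $\zeta=H(\sigma_2)/v_2$. Using
$H(\tilde\sigma)\leq2H(\sigma_1)+2t^2H(\sigma_3)$ and \eqref{eq:t}, we obtain
\[
\lambda(\tilde\sigma)\geq\log\rho_1-C-C\eta^{a_0}\zeta.
\]
On the other hand, Lemma~\ref{lem:energy}~(iii) gives
$\int_{D_2}^\infty\log(s/D_2)s^{2u-1}e_{\sigma_2}(s)\dd s\lesssim v_2$. As
$D_2\leq\rho_1$, it follows that
\[
\lambda(\sigma_2)\leq\log\rho_1-\zeta+C\qquad\text{and}\qquad
\lambda(\sigma_2)\leq\log D_2+C.
\]
The second bound implies
$\zeta\geq\log\rho_1-\lambda(\sigma_2)\geq\log(1/\eta)-C$. The first one yields
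$g'(u)\geq2(1-C\eta^{a_0})\zeta-C$, which is at least one for small $\eta$.
\end{proof}

We call the pair \emph{balanced at} $a\in I$ if $t$ is chosen such that
$|g(a)|\leq1/N$. This is possible, since
$V_a(\sigma_1)>V_a(\sigma_2)>V_a(\sigma_3)$. By Lemma~\ref{lem:cross}, once $g$
has reached the value $-1$, it increases with slope at least one. Therefore, a
pair balanced at $a$ satisfies
\begin{equation}\label{eq:cross}
\sign(u-a)\,g(u)\geq\min\{1,|u-a|\}-1/N\qquad\text{for all }u\in I.
\end{equation}

\subsection{Covariance of the coefficients}
We fix a system. For a group $G$, let $\mathcal S_G$ be the space of linear
combinations of the $\varphi_R$, $R\in G$, with vanishing moments. Although the
cubes $Q_G$ may be nested, these spaces satisfy a Bessel inequality.

\begin{lemma}\label{lem:bessel}
For $\mu_G\in\mathcal S_G$ and $a\in I$, there holds
$V_a\big(\sum_G\mu_G\big)\lesssim\sum_GV_a(\mu_G)$.
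\end{lemma}
\begin{proof}
Write $\ell_G=\ell(Q_G)$. Fix $(y,s)$ and consider the groups with a cell that
meets $B_s(y)$. Call such a group large if $\sqrt d\,\ell_G>s$, and small
otherwise.

Let $\ell$ be the smallest power of two exceeding $s/\sqrt d$. A dyadic cube
$Q'$ of side $\ell$ meets cells of at most one large group. Indeed, if it met
cells of both $G$ and $G'$, then $Q'\subset Q_G\cap Q_{G'}$, say with
$Q_G\subsetneq Q_{G'}$. Then $G'$ would have a cell in $Q_G$, although no cell
of $Q_G$ was unassigned after $G$ had been formed. Hence, there are $O(1)$ large
groups.

The cubes of the small groups are distinct and lie in $B_{2s}(y)$, so that
$\sum_{G\text{ small}}(\ell_G/s)^{d+1}\lesssim1$. The Cauchy--Schwarz inequality
now gives
\[
\Big(\sum_G\mu_G,\phi_{y,s}\Big)^2\lesssim
\sum_G\max\{1,s/\ell_G\}^{d+1}(\mu_G,\phi_{y,s})^2.
\]
We integrate against $s^{2a-d-1}\dd y\dd s$ and apply
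Lemma~\ref{lem:energy}~(iii) with $D=\sqrt d\,\ell_G$.
\end{proof}

Next, we show that exponent and amplitude can be frozen near $x_0$.

\begin{lemma}\label{lem:freeze}
Let $(\alpha,\omega)\in\F(x_0)$, $\alpha_*=\alpha(x_0)$, $\omega_*=\omega(x_0)$
and $\Lambda r^\beta\leq1$. If $\mu=\sum_Rw_R\varphi_R$ has vanishing moments
and is supported in $B_r(x_0)$, then
\[
\big|\Var(\mu,f)-\omega_*^2V_{\alpha_*}(\mu)\big|\lesssim
(\Lambda r^\beta+1/N)\,V_{\alpha_*}(\mu).
\]
\end{lemma}
\begin{proof}
The two terms on the left are integrals of $(\mu,\phi_{y,s})^2s^{-d-1}$ with the
weights $\omega(y)^2s^{2\alpha(y)}\mathbf 1_{s<1}$ and
$\omega_*^2s^{2\alpha_*}$, respectively. Only points with $|y-x_0|\leq r+s$
contribute. By \eqref{eq:bump},
$\|\mu\|_1^2\leq N^2k\max_Rw_R^2\lesssim N^22^{2Ja_1}V_{\alpha_*}(\mu)$. Hence,
for $s_*=N^{-C}$ with $C$ large, the scales $s<s_*$ contribute
$O(\|\mu\|_1^2s_*^{2a_0})=O(V_{\alpha_*}(\mu)/N)$ to either integral.

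For $s_*\leq s<1$, the logarithm of the ratio of the weights is
$O\big((r+s)^\beta\log(e/s)\big)$ by \eqref{eq:class}. This is bounded, because
$\Lambda r^\beta\leq1$. The ratio is thus $1+O\big(\Lambda(r+s)^\beta\big)$,
which is trivially also true for $s\geq1$. Finally,
Lemma~\ref{lem:energy}~(iii) with $D=2r$ gives
$\int_0^\infty(r+s)^\beta s^{2\alpha_*-1}e_\mu(s)\dd s
\lesssim r^\beta V_{\alpha_*}(\mu)$.
\end{proof}

\subsection{A sign test for the exponent}
The \emph{trial values} are $a_0$, $a_1$ and the points of $(\Z+\frac12)/N$
strictly between them. Let $\mathcal G$ be a family of $m\geq1$ groups of one
system. For an interior trial value $a$, we balance the pair of each group at
$a$ and compute
\[
T(a)=\sum_{G\in\mathcal G}\sign\big(|(\sigma_G^+,Y)|-|(\sigma_G^-,Y)|\big).
\]
We label $a$ as \emph{too large} if $T(a)>\Lambda\sqrt m$ and as \emph{too
small} if $T(a)<-\Lambda\sqrt m$. The endpoints $a_0$ and $a_1$ are always
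labeled too small and too large, respectively. By bisection, we find a value
$a^+$ which is too large while its predecessor is not, and a value $a^-$ which
is too small while its successor is not. This takes $O(\Lambda)$ evaluations of
$T$ and does not require $T$ to be monotone.

For the analysis, we recall \cite[Theorem 1 (i)]{CDP}. Let $U_1,\ldots,U_m$ be
centered, jointly Gaussian vectors. If their joint covariance matrix is at most
$p$ times its block diagonal part, in the sense of quadratic forms, then
\begin{equation}\label{eq:CDP}
\E\prod_iF_i(U_i)\leq\prod_i\big(\E F_i(U_i)^p\big)^{1/p}
\end{equation}
for all nonnegative measurable functions $F_i$.

\begin{lemma}\label{lem:test}
Let $f$ in \eqref{eq:data} be any centered Gaussian field. Suppose that there
are $\alpha_*\in I$, $\omega_*\sim1$ and $0\leq b\leq1/2$ such that, for all
$\mu_G\in\mathcal S_G$, $G\in\mathcal G$, and $\mu=\sum_G\mu_G$,
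\begin{equation}\label{eq:hyp}
\big|\Var(\mu_G,f)-\omega_*^2V_{\alpha_*}(\mu_G)\big|
\leq b\,\omega_*^2V_{\alpha_*}(\mu_G),\qquad
\Var(\mu,f)\leq2\omega_*^2V_{\alpha_*}(\mu).
\end{equation}
Then, with probability at least $1-Ce^{-c\Lambda^2}$, there holds
\begin{equation}\label{eq:valid}
|a^+-\alpha_*|\leq|a^+-a^-|+C(b+1/N)
\end{equation}
and, if the system satisfies $k2^{-2j\alpha_*}\geq\varepsilon^2/2$, also
\begin{equation}\label{eq:short}
|a^+-a^-|\leq C\big(b+\Lambda m^{-1/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
Distinct groups use distinct sites, so their noise is independent. By
\eqref{eq:hyp} and Lemma~\ref{lem:bessel}, there is $1\leq p\lesssim1$ with
$\Var\big(\sum_G\mu_G,Y\big)\leq p\sum_G\Var(\mu_G,Y)$. Thus, \eqref{eq:CDP}
applies to the vectors $U_G=(U_G^+,U_G^-)$, where $U_G^\pm=(\sigma_G^\pm,Y)$.
Together with Hoeffding's lemma, it gives
$\E e^{z(T(a)-\E T(a))}\leq e^{mpz^2/2}$ for $z\in\R$. By Chernoff's bound,
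outside an event of probability
$O(Ne^{-\Lambda^2/(2p)})=O(e^{-c\Lambda^2})$, we have
\begin{equation}\label{eq:conc}
|T(a)-\E T(a)|<\Lambda\sqrt m\qquad\text{for all interior trial values }a.
\end{equation}

To estimate $\E T(a)$, fix a group and let $v^\pm=\Var(\sigma^\pm,f)$. Then
$\Var U^\pm=v^\pm+\varepsilon^2$. The corresponding summand of $T(a)$ is the
product of the signs of $U^+-U^-$ and $U^++U^-$. Its expectation is
$\frac2\pi\arcsin\varrho$, where $\varrho$ is the correlation of these two
variables. Their covariance is $v^+-v^-$, and the mean of their variances is
$v^++v^-+2\varepsilon^2$. Hence, the expectation has the sign of $v^+-v^-$, and
its modulus is at least
\begin{equation}\label{eq:drift}
\frac2\pi\,\frac{|v^+-v^-|}{v^++v^-+2\varepsilon^2}.
\end{equation}
With $b'=4b+1/N$, we obtain from \eqref{eq:cross} and \eqref{eq:hyp} that
\begin{equation}\label{eq:ratio}
\sign(a-\alpha_*)\log(v^+/v^-)\geq\min\{1,|a-\alpha_*|\}-b'.
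\end{equation}
We may assume $b'<1$, since otherwise both claims are trivial. By
\eqref{eq:conc} and \eqref{eq:ratio}, no value $a\leq\alpha_*-b'$ is too large,
and no value $a\geq\alpha_*+b'$ is too small. Therefore,
\begin{equation}\label{eq:sides}
a^+\geq\alpha_*-b',\qquad a^-\leq\alpha_*+b',
\end{equation}
which proves \eqref{eq:valid}.

If $k2^{-2j\alpha_*}\geq\varepsilon^2/2$, then $v^+\gtrsim\varepsilon^2$ by
\eqref{eq:sigma}, and \eqref{eq:drift} is $\gtrsim\min\{1,|\log(v^+/v^-)|\}$.
Let $b''=b'+C'\Lambda m^{-1/2}$ with a large constant $C'$. Again, we may assume
$b''<1$. For $|a-\alpha_*|\geq b''$, we get
$\sign(a-\alpha_*)\E T(a)\geq2\Lambda\sqrt m$. By \eqref{eq:conc}, all trial
values $a\geq\alpha_*+b''$ are too large and all $a\leq\alpha_*-b''$ are too
small. Hence, $a^+\leq\alpha_*+b''+1/N$ and $a^-\geq\alpha_*-b''-1/N$. Combining
this with \eqref{eq:sides} and $m\leq N$ proves \eqref{eq:short}.
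\end{proof}

\subsection{The algorithm}
The bound \eqref{eq:valid} holds for every system, even if its coefficients are
dominated by noise. We may therefore try all systems and rely on those for which
$a^+$ and $a^-$ are close. The resulting procedure is
Algorithm~\ref{alg:chart}, where $3Q$ denotes the concentric cube with three
times the side length of $Q$, and ties are broken by any fixed rule.

\begin{algorithm}[htb]
\caption{Smoothness chart from noisy samples}\label{alg:chart}
\begin{algorithmic}[1]
\Statex \textbf{Input:} sites $X$, data $Y$, parameters $a_0,a_1,A$, points
$x_0$ of the chart.
\Statex \textbf{Output:} estimates $\hat\alpha(x_0)\in I$.
\For{each system}
\State Form the cells, the groups and the samplets $\sigma_1,\sigma_2,\sigma_3$.
\For{each dyadic cube $Q$ with $\mathcal G=\{G:Q_G\subset Q\}\neq\emptyset$}
\State Compute $a^\pm$ from $\mathcal G$ and store the record $(Q,a^-,a^+)$.
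\EndFor
\EndFor
\For{each point $x_0$}
\For{$i=0,\ldots,\lfloor\log_2N\rfloor$}
\State Among the records with $x_0\in3Q$ and $|a^+-a^-|\leq2^{-i}$, take one
with smallest $Q$.
\State Set $I_i=[a^+-2^{1-i},a^++2^{1-i}]$, or $I_i=\emptyset$ if there is none.
\EndFor
\State Let $\hat\alpha(x_0)$ be the midpoint of the last nonempty set among
$I$, $I\cap I_0$, $I\cap I_0\cap I_1,\ldots$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Let $\alpha_*=\alpha(x_0)$ and $\delta=\delta_{\alpha_*}(x_0)$. Since
$\hat\alpha(x_0)\in I$, we may assume that $\Lambda\delta$ is below a small
constant. Choose $r$ such that $r^\beta\leq2\delta$ and
$n=n_{\alpha_*}(x_0,r)\geq(2\delta)^{-2}$. The ball $B_r(x_0)$ contains $n-1$
resolved cubes on some level $j\leq J$. Let $k$ be the largest power of two not
exceeding $\max\{1,\varepsilon^22^{2j\alpha_*}\}$. Each of these cubes contains
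at least $k$ sites, and $k2^{-2j\alpha_*}\geq\varepsilon^2/2$. They are
distributed among $p_0^d$ residue classes and among at most $2^d$ dyadic cubes
$Q$ of side $\ell\in[2r,4r)$ with $x_0\in3Q$. By \eqref{eq:count}, one system
and one such $Q$ give a record based on $m\gtrsim n\gtrsim\delta^{-2}$ groups.
We call it the reference record.

There are $O(\Lambda^3)$ records with $x_0\in3Q$ and $\ell(Q)\leq\ell$, and
their cubes lie in $B_{8\sqrt d\,r}(x_0)$. By Lemma~\ref{lem:freeze}, they
satisfy \eqref{eq:hyp} with $b\lesssim\Lambda\delta$. Hence, Lemma~\ref{lem:test}
provides a constant $C_*\geq1$ such that, with probability at least
$1-Ce^{-c\Lambda^2}$, all of them satisfy
\[
|a^+-\alpha_*|\leq|a^+-a^-|+C_*\Lambda\delta,
\]
and the reference record satisfies $|a^+-a^-|\leq C_*\Lambda\delta$. Let $i_*$
be the largest integer with $2^{-i_*}\geq C_*\Lambda\delta$. Then
$0\leq i_*\leq\log_2N$. For $i\leq i_*$, the reference record is eligible in the
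definition of $I_i$. The selected record therefore has $\ell(Q)\leq\ell$, and so
$\alpha_*\in I_i$. It follows that both $\alpha_*$ and $\hat\alpha(x_0)$ lie in
$I_{i_*}$, whose length is at most $8C_*\Lambda\delta$.

It remains to bound the cost. For each system, the groups and samplets are
obtained by sorting the sites into a tree of depth at most $J$, summing moments,
and solving problems of bounded size. The condition
$V_a(\sigma^-)=V_a(\sigma^+)$ is a quadratic equation for $t$ with exactly one
positive root. After canceling $c_\phi(a)$, its coefficients are double sums as
in \eqref{eq:riesz}. Since $V_a(\sigma_2)\gtrsim2^{-2Ja_1}$ and
$|c_\phi(a)|\lesssim N$ at interior trial values, it suffices to compute these
sums with absolute error $N^{-C}$ to obtain $|g(a)|\leq1/N$.

This is achieved by fast summation, cf.\ \cite{GR}. Pairs of sites in equal or
touching cubes on a level $C'\Lambda$, with $C'$ large, can be neglected. Any
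other pair belongs to a unique pair of non-touching cubes on a common level
whose parents touch. After rescaling, there are finitely many such
configurations, and $|x-x'|^{2a}$ is analytic on each of them, uniformly for
$a\in I$. Tensor product Chebyshev interpolation of degree $O(\Lambda)$ thus
separates the variables with sufficient accuracy. One evaluation of $T$ for a
cube $Q$ hence costs $O\big(\#(X\cap Q)\Lambda^C\big)$ operations. Summation
over the cubes on $J+1$ levels, the bisection steps and the systems gives
$O(N\Lambda^C)$. For a point $x_0$, only $O(\Lambda^3)$ records are inspected.
\end{proof}

\begin{remark}
The error bound only uses the data within distance $C\delta^{1/\beta}$ of $x_0$.
It persists if all other data are changed arbitrarily, for example by edges or
outliers. It also persists, with constants depending on $f_0$, if a
deterministic trend $f_0\in C^{q+1}(\R^d)$ is added to $f$. Indeed,
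Lemma~\ref{lem:energy}~(ii) with $a=a_1$ and a partition of unity give
$(\mu,f_0)^2\leq C_0\Var(\mu,Y)$ for all $\mu$. The likelihood ratio of the
shifted data thus has second moment at most $e^{C_0}$, and the Cauchy--Schwarz
inequality transfers the probability bound.
\end{remark}

\section{Applications}\label{sec:appl}
Theorem~\ref{thm:main} reduces the determination of rates to counting clusters.
We carry this out in two settings and then turn to stationary signals.

\subsection{Point clouds of a given dimension}
The following result covers grids and quasi-uniform samples of curves, surfaces
and Ahlfors regular fractals.

\begin{corollary}\label{cor:dim}
Let $\varepsilon=1$ and $0<d'\leq d$. Assume that
$\#\big(X\cap B_s(x)\big)\sim Ns^{d'}$ for $x\in X$ and $N^{-1/d'}\leq s\leq1$.
Then, with constants that also depend on $d'$ and on this assumption,
\[
\delta_a(x_0)\sim N^{-\frac{\beta d'}{(2a+d')(2\beta+d')}}
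\qquad\text{for }x_0\in X,\ a\in I.
\]
\end{corollary}
\begin{proof}
Let $s_0=N^{-1/(2a+d')}$. A cube of side $\ell\leq s_0$ has
$\theta_a\lesssim(\ell/s_0)^{2a}$, so resolved cubes have side
$\ell\gtrsim s_0$. For such $\ell$ and $r\leq1$, the ball $B_r(x_0)$ contains
$O\big((r/\ell)^{d'}\big)$ occupied cubes, each with $O(N\ell^{d'})$ sites. If
$r\geq2\sqrt d\,\ell$ and $\ell\geq s_0$, they hold $\gtrsim Nr^{d'}$ sites in
total. Hence, $\gtrsim(r/\ell)^{d'}$ of them hold $\gtrsim N\ell^{d'}$ sites
each, and these are resolved once $\ell/s_0$ is a large constant. Thus,
$n_a(x_0,r)\sim1+(r/s_0)^{d'}$, and the claim follows by choosing
$r=s_0^{d'/(2\beta+d')}$.
\end{proof}

The exponent in Corollary~\ref{cor:dim} is largest for
$d'=\min\{d,2\sqrt{a\beta}\}$. A cloud of large dimension has too few sites near
$x_0$, while a cloud of small dimension has too few resolved clusters. For
$a=1/2$ and $\beta=1$, for instance, the exponent is detected more accurately on
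a planar fractal of dimension $\sqrt2$ than on a curve or on a full grid.

\subsection{Optimal placement of the sites}
We may also optimize over all sets of $N$ sites.

\begin{corollary}
Let $\varepsilon=1$, $a\in I$ and $x_0\in\Omega$. Then
\[
\inf_{\#X=N}\delta_a(x_0)\sim N^{-\gamma},\qquad
\gamma=\Big(2+\frac{4a}d+\frac{2a}\beta\Big)^{-1}.
\]
\end{corollary}
\begin{proof}
If $B_r(x_0)$ contains $n$ resolved cubes of side $\ell$, then
$n\ell^d\lesssim r^d$ and $n\ell^{-2a}\leq N$. Hence,
$n^{1+2a/d}\lesssim Nr^{2a}$. If moreover
$\max\{r^\beta,(n+1)^{-1/2}\}\leq\delta\leq1/2$, this gives
$\delta^{-2-4a/d}\lesssim N\delta^{2a/\beta}$, that is,
$\delta\gtrsim N^{-\gamma}$. Conversely, take a dyadic cube of side
$\sim N^{-\gamma/\beta}$ containing $x_0$, split it into about $cN^{2\gamma}$
dyadic cubes, and distribute the sites evenly among them. For small $c$ and
large $N$, all these cubes are resolved, so that
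$\delta_a(x_0)\lesssim N^{-\gamma}$.
\end{proof}

\subsection{Mat\'ern fields with unknown nugget}
Now let $f$ in \eqref{eq:data} be the stationary centered Gaussian field with
spectral density $\omega^2(\kappa^2+|\xi|^2)^{-\alpha-d/2}$. The constants
$\alpha\in I$ and $\omega,\kappa\in[1/L,L]$ are unknown, and so is
$\varepsilon\geq N^{-A}$. Let $n_a=n_a(x_0,\infty)$ be the effective sample size
of the whole set $X$.

\begin{theorem}
Let $d\leq4$ and let $X\subset\Omega$ be any set of $N$ sites. There is an
estimator of cost $O(N\Lambda^C)$, using only the sites, the data and
$d,a_0,a_1,A$, such that
\[
\Prob\big(|\hat\alpha-\alpha|>C\Lambda n_\alpha^{-1/2}\big)\leq Ce^{-c\Lambda^2}.
\]
Conversely, let $a\in(a_0,a_1]$ and $h=2c_a\Lambda^{-3/2}n_a^{-1/2}$, with
$c_a>0$ small. For $\omega=\kappa=1$ and one of $\alpha\in\{a-h,a\}$, any given
estimator errs by at least $h/2$ with probability at least $1/3$.
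\end{theorem}
\begin{proof}
By \eqref{eq:planch}, $V_u(\mu)$ equals
$\int|\hat\mu|^2|\xi|^{-2u-d}\dd\xi$ times a factor which is independent of
$\mu$ and $\sim1$ for $a_0\leq u\leq a_1+1$. Moreover,
$0\leq|\xi|^{-2\alpha-d}-(\kappa^2+|\xi|^2)^{-\alpha-d/2}
\lesssim|\xi|^{-2\alpha-d-2}$. Hence, there is $\omega_*\sim1$ such that, for
$\mu$ as in Lemma~\ref{lem:energy}~(iii),
\[
0\leq\omega_*^2V_\alpha(\mu)-\Var(\mu,f)\lesssim V_{\alpha+1}(\mu)
\lesssim D^2V_\alpha(\mu).
\]
For each system with at least one group, let $\mathcal G$ consist of the half of
its groups with the smallest cubes, rounded up, and let $m=\#\mathcal G$. There
are at most $2\ell^{-d}$ dyadic cubes of side at least $\ell$. Therefore,
$\ell(Q_G)\lesssim m^{-1/d}$ for $G\in\mathcal G$, and \eqref{eq:hyp} holds with
$b\lesssim m^{-2/d}\leq m^{-1/2}$. We output $a^+$ for a system which minimizes
$|a^+-a^-|+m^{-1/2}$, or $a_0$ if there are no groups. By \eqref{eq:valid}, the
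error is at most a constant times this minimum, the case $b>1/2$ being trivial.
If $n_\alpha$ exceeds a constant, as we may assume, then \eqref{eq:count}
provides a system with $m\gtrsim n_\alpha$ to which \eqref{eq:short} applies,
as in the proof of Theorem~\ref{thm:main}~(i). This proves the upper bound.

For the lower bound, let $w_u=(1+|\xi|^2)^{-u-d/2}$ and
$\tilde w_u=\int_0^1s^{2u+d-1}|\hat\phi(s\xi)|^2\dd s$. Up to a constant factor,
$\tilde w_u$ is the spectral density of \eqref{eq:model} for $\alpha\equiv u$
and $\omega\equiv1$. We have $w_a\sim\tilde w_a$. Restricting the integration to
$s\leq c(1+|\xi|^2)^{-1/2}$ also shows
$0\leq w_{a-h}-w_a\lesssim\tilde w_{a-h}-\tilde w_a$. Thus, the norm and the
trace of $\mathbf B$ for the two Mat\'ern laws are at most a constant times
those for \eqref{eq:model}. The proof of Theorem~\ref{thm:main}~(ii), with
$\chi\equiv1$ and $r=\infty$, bounds the latter by $Ch\Lambda$ and
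$Ch\Lambda^2n_a$, and we conclude as there.
\end{proof}

For equispaced sites on the line and $\varepsilon=1$, we have
$n_\alpha^{-1/2}\sim N^{-1/(4\alpha+2)}$. This agrees with the rate for
fractional Brownian motion in \cite{GH,Szy}, where it is obtained without
logarithmic loss.

\section{Conclusion}\label{sec:concl}
For the Gaussian signals and the noise considered here, the accuracy of local
smoothness detection is determined, up to logarithmic factors, by the number of
nearby clusters whose samplet decay bound reaches the noise level. Neither
quasi-uniformity nor polynomial unisolvence of the sites plays a role. Balanced
pairs of samplets attain this accuracy at near linear cost, and they adapt to
the noise level, the amplitude and the regularity of the exponent.

The upper and lower bounds differ by a factor of order $(\log N)^{5/2}$, which
we have not removed. Our results are theoretical. The group size $K$ is chosen
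for the worst configuration of sites and is large, and we have not tested the
algorithm numerically. Anisotropic and non-Gaussian signals, as well as faster
rates for $\beta>1$, are not covered.

\end{document}
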